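# Hogwild Graph Neural Networks, Squared Away

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimization-based graph neural networks (GNNs) compute node embeddings by minimizing a sum of local energies. Solodova et al. (2025) state that, for a strongly convex energy and a small step size, this computation converges even when nodes act asynchronously and exchange stale gradients of stale embeddings. In this work we give a short, self-contained proof. We compare each update in a window of time with the gradient at the *end* of that window, and expand the resulting sum of squared errors. The three terms of the expansion give a contraction directly, with no descent lemma and no auxiliary convergence theorem. The same calculation provides an explicit step size and a linear rate.

## 1 Introduction

Robots and sensors that communicate over unreliable links cannot easily agree on when one layer of a neural network ends and the next begins. This motivates GNNs whose output is defined as the minimizer of an energy, since a minimizer does not depend on the order in which nodes act. The main guarantee of Solodova et al. (2025, Proposition 4.2) is that local gradient updates reach this minimizer under bounded delays.

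The obstacle to a proof is that a node adds up gradients that its neighbors evaluated at different, outdated points. The sum need not be a partial gradient of the energy at any single point, and a step can increase the energy. The classical approach to such iterations has two stages (Bertsekas and Tsitsiklis, 1989). First, the descent lemma is applied at every step, and the accumulated errors are absorbed to show that the steps vanish. Second, each node's steps are compared with the current gradient to show that the gradient vanishes too. A rate takes a further argument (Tseng, 1991).

In this work we replace these stages with one calculation. We divide time into epochs and measure all the updates of an epoch against a single vector, the gradient at the point where the epoch ends. Because this vector is shared, the cross terms telescope. Because it is taken at the end, convexity bounds the change in energy with no remainder term. Our contribution is this proof. Convergence and linear rates for such iterations are already known by other arguments (Section 5).

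## 2 Preliminaries

### 2.1 Optimization-based GNNs

Consider $n$ nodes with embeddings $h_i\in\mathbb R^k$, stacked into $h\in\mathbb R^{nk}$. Neighbors communicate in both directions. Let $N[i]$ consist of node $i$ and its neighbors, and let $\Delta=\max_i|N[i]|$. Vector norms are Euclidean, and $\nabla_i$ is the gradient with respect to $h_i$.

The energy is *separable per node*: $E=\sum_j e^j$, where the differentiable local energy $e^j$ depends only on the blocks indexed by $N[j]$. Hence

$$\nabla_iE=\sum_{j\in N[i]}\nabla_i e^j. \tag{1}$$

We take $E$ to be $\mu$-strongly convex for some $\mu>0$, meaning that for all $u,v$,

$$E(u)\ge E(v)+\langle\nabla E(v),u-v\rangle+\tfrac\mu2\|u-v\|^2.$$

Let $h^*$ be its minimizer. Setting $v=h^*$ gives the first inequality below, and minimizing both sides over $u$ gives the second:

$$\tfrac\mu2\|h-h^*\|^2\le E(h)-E(h^*)\le\tfrac1{2\mu}\|\nabla E(h)\|^2. \tag{2}$$

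### 2.2 Partially Asynchronous Updates

Node $i$ is active at a set of times $T^i\subseteq\{0,1,2,\dots\}$, and its embedding stays fixed at all other times. For $t\in T^i$ it performs

$$h_i(t+1)=h_i(t)-\alpha\sum_{j\in N[i]}\nabla_i e^j\big(y^{ij}(t)\big). \tag{3}$$

Here $\alpha>0$ is the step size. The *view* $y^{ij}(t)\in\mathbb R^{nk}$ is the point at which node $j$ evaluated the message that node $i$ is using.

**Assumption 2.1 (Bounded delays).** For some integer $W\ge1$:

- **(a)** Each node is active at least once in any $W$ consecutive times.
- **(b)** Each block $y^{ij}_l(t)$ of a view equals $h_l(s)$ for some $s$ with $\max(0,t-W)\le s\le t$. The time stamp $s$ may depend on $i,j,l,t$.

This includes the protocol of Solodova et al. In their notation, node $i$ sees node $j$ as it was at time $\tau^i_j(t)$, and

$$y^{ij}_l(t)=h_l\big(\tau^j_l(\tau^i_j(t))\big),\qquad l\in N[j].$$

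The other blocks do not affect the message, and we set them to their current values. Their partial asynchronism assumption bounds by $B$ both the time between updates and the staleness of each hop, so $W=2B$ suffices. If a sender recomputes its messages only when it is active, $W=3B$ suffices.

## 3 GNN Inference under Partial Asynchrony

Solodova et al. assume a bounded Hessian, and their proof (Appendix D of that paper) takes this to mean that each $e^j$ has a bounded Hessian. We need only the consequence that each $\nabla e^j$ is Lipschitz. Section 4 treats the case where the bound is imposed on $E$ alone.

**Proposition 3.1.** *Let $E=\sum_je^j$ be $\mu$-strongly convex and separable per node, and let each $\nabla e^j$ be $L$-Lipschitz. Suppose that Assumption 2.1 holds and*

$$0<\alpha\le\frac{1}{3\sqrt n\,\Delta LW}. \tag{4}$$

*Then iteration (3) converges to $h^*$ from every initialization. Moreover, for all $t\ge0$,*

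$$\|h(t)-h^*\|^2\le\frac4\mu\,(1+\alpha\mu)^{-t/W}\big(E(h(0))-E(h^*)\big). \tag{5}$$

The idea is as follows. Let $d_i$ be a step taken by node $i$ during an epoch of length $W$, and let $g$ be the gradient at the end of the epoch. We sum the identity

$$\|d_i+\alpha g_i\|^2=\|d_i\|^2+2\alpha\langle g_i,d_i\rangle+\alpha^2\|g_i\|^2$$

over all updates in the epoch. The left side is the error due to staleness, which is a small fraction of the recent squared movement. On the right, the first term is the squared movement itself, the second bounds the change in energy, and the third bounds the energy that remains. Appendix A gives the complete proof.

## 4 Energy GNNs and Other Local Energies

**Energy GNNs.** In the architecture of Solodova et al., each $e^j$ is a convex function plus $\frac\beta2\|h_j\|^2$, so we may take $\mu=\beta$. For twice differentiable convex local energies,

$$0\preceq\nabla^2e^j\preceq\nabla^2E.$$

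A bound $L$ on the Hessian of $E$ therefore bounds every local Hessian, and Proposition 3.1 applies as it stands.

**Nonconvex local energies.** Proposition 3.1 does not require the individual $e^j$ to be convex. Without their convexity, however, large local Hessians can cancel in the sum. A bound on $\nabla^2E$ alone still gives convergence, provided that the step size may depend on the initialization.

**Proposition 4.1.** *Let $E$ be strongly convex and separable per node, with bounded Hessian. Suppose each $\nabla e^j$ is locally Lipschitz, as holds when $e^j$ is $C^2$. For every $h(0)$ and $W$ there is an $\alpha_0>0$ such that (5) holds for all $0<\alpha\le\alpha_0$ and all schedules satisfying Assumption 2.1. In general, $\alpha_0$ cannot be chosen independently of $h(0)$.*

**Large graphs.** The factor $\sqrt n$ in (4) can be replaced by $\sqrt\Delta$. For fixed $L$ and $W$, one step size then serves all graphs of a given maximum degree.

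Appendix B proves Proposition 4.1 and this refinement. Neither is used in the main proof.

## 5 Related work

Solodova et al. (2025) argue by checking the hypotheses of a convergence theorem of Bertsekas and Tsitsiklis (1989, Section 7.5). Their check additionally assumes bounded local gradients. It also bounds $\alpha$ in terms of the current search direction and gradient, which tend to zero along a convergent run, so as written it does not provide one positive step size valid for all time. Proposition 3.1 avoids both issues and does not use the cited theorem.

Todescato et al. (2017) study the same pattern of stale gradients of stale states, using Lyapunov theory and separation of time scales. The closest result is that of Cannelli et al. (2020), who treat this message pattern for nonconvex and nonsmooth objectives and allow locally Lipschitz gradients. They prove stationarity of limit points and then, in a second theorem, a linear rate under an error bound. The qualitative convergence statements above should be credited to this line of work.

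The shortest earlier route that we know is the descent-lemma argument of Bertsekas and Tsitsiklis, which Sun et al. (2017) give in a compact Lyapunov form and which can be adapted to (3). Tseng (1991) extends the classical argument to a linear rate. Feyzmahdavian and Johansson (2023) shorten related proofs through general lemmas on delayed recurrences. Table 1 shows which parts of this route our proof removes. Both routes bound staleness by recent steps.

| Task | Descent-lemma route | This work |
|---|---|---|
| Bound the change in energy | Descent lemma at each step | Convexity, once per epoch |
| Absorb the delay errors | Young's inequality, then an exchange of sums or age-dependent weights | The error is already a square |
| Pass from steps to the full gradient | A second staleness estimate and a limit argument | Third term of the square |
| Obtain a linear rate | A further argument | The same inequality |

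*Table 1: The steps of the two proofs.*

Several of our ingredients are borrowed. Working over windows of time goes back at least to Tseng (1991), and potentials made of the objective plus recent squared steps appear in Sun et al. (2017). Expanding a squared gradient error at a single step is standard (Lian et al., 2015), and Solodova et al. also do it. Applying convexity at the new iterate is familiar from the proximal point method (Güler, 1991), and Vanli et al. (2016) relate a delayed step to the objective gap at the next iterate. What we have not seen elsewhere is the use of one end-of-epoch gradient for all asynchronous block updates, so that a single expansion performs every task in the table.

## 6 Conclusion

Convergence of asynchronous inference in optimization-based GNNs follows from bounding one sum of squares from above and below. The bound holds uniformly over schedules and gives a linear rate.

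The argument has limitations. It relies on convexity of the total energy, whereas descent-lemma proofs also give stationarity for nonconvex objectives. We have not optimized the constants, and choosing the step size requires bounds on $L$ and $W$. Fixed-point GNNs, for which Solodova et al. quote a classical result on contractions, are outside our scope.

## Appendix A: Proof of Convergence

*Proof of Proposition 3.1.* Subtract a constant so that $E(h^*)=0$, and write $d(t)=h(t+1)-h(t)$. For $m\ge1$, epoch $m$ is the set of times $I_m=\{(m-1)W,\dots,mW-1\}$, and $I_0$ is empty. Put

$$E_m=E(h(mW)),\qquad Q_m=\sum_{t\in I_m}\|d(t)\|^2.$$

Fix $m\ge1$, let $z=h(mW)$ and $g=\nabla E(z)$, and consider

$$S=\sum_{i=1}^n\ \sum_{t\in T^i\cap I_m}\|d_i(t)+\alpha g_i\|^2.$$

**Upper bound.** Let $y$ be any view used in epoch $m$. By Assumption 2.1(b), each block $z_l-y_l$ is a sum of at most $2W$ consecutive steps $d_l(s)$ with $s\in I_{m-1}\cup I_m$. By Cauchy–Schwarz, $\|z-y\|^2\le2W(Q_{m-1}+Q_m)$. By (1) and (3), for $t\in T^i$,

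$$d_i(t)+\alpha g_i=\alpha\sum_{j\in N[i]}\Big(\nabla_ie^j(z)-\nabla_ie^j\big(y^{ij}(t)\big)\Big).$$

Since $S$ has at most $nW$ terms, the Lipschitz bound and (4) give

$$S\le nW\,(\alpha\Delta L)^2\cdot2W(Q_{m-1}+Q_m)\le\tfrac13(Q_{m-1}+Q_m). \tag{6}$$

**Lower bound.** Expand the squares. Inactive nodes do not move, so the cross terms telescope. By Assumption 2.1(a), each $\|g_i\|^2$ occurs at least once. Thus

$$\begin{aligned}
S&\ge Q_m+2\alpha\big\langle g,\;z-h((m-1)W)\big\rangle+\alpha^2\|g\|^2\\
&\ge Q_m+2\alpha(E_m-E_{m-1})+2\alpha^2\mu E_m,
\end{aligned} \tag{7}$$

where the second line uses convexity at $z$ and (2).

**Contraction.** Combining (6) and (7) and dividing by $2\alpha$ gives

$$(1+\alpha\mu)E_m+\frac{Q_m}{3\alpha}\le E_{m-1}+\frac{Q_{m-1}}{6\alpha}.$$

As a function of one block, $E$ is $\mu$-strongly convex with a $\Delta L$-Lipschitz gradient. So $\mu\le\Delta L$, and (4) gives $\alpha\mu W\le\frac13$. In particular $1+\alpha\mu\le2$, so $V_m=E_m+Q_m/(6\alpha)$ satisfies

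$$(1+\alpha\mu)V_m\le V_{m-1},\qquad V_0=E(h(0)).$$

Finally, for $t\in I_m$, Cauchy–Schwarz, (2) and $\alpha\mu W\le\frac13$ give

$$\|h(t)-h^*\|^2\le2\|h(t)-z\|^2+2\|z-h^*\|^2\le2WQ_m+\frac4\mu E_m\le\frac4\mu V_m.$$

Since $m\ge t/W$, this proves (5). ∎

## Appendix B: Details for Section 4

### B.1 Nonconvex local energies

*Proof of Proposition 4.1.* Let $R^2=\frac4\mu\big(E(h(0))-E(h^*)\big)$ and

$$X=\{h:\|h_l-h_l^*\|\le R\text{ for all }l\}.$$

Choose a smooth, compactly supported function $\chi$ equal to $1$ on a neighborhood of $X$, and set

$$\tilde e^j=E/n+\chi\cdot(e^j-E/n).$$

These functions sum to $E$ and agree with the $e^j$ near $X$. Their gradients are globally Lipschitz, because $E$ has bounded Hessian and the second term is compactly supported with a locally Lipschitz gradient.

Run (3) from $h(0)$ with the energies $\tilde e^j$ on the complete graph. Keep the given update times and time stamps, and use the view $h(t)$ for the added messages. Proposition 3.1 provides an $\alpha_0$, independent of the schedule, such that this run satisfies (5) whenever $\alpha\le\alpha_0$.

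Every iterate of this run is then within $R$ of $h^*$, so every view lies in $X$. On $X$ we have $\nabla\tilde e^j=\nabla e^j$, and in particular the added messages vanish. The run therefore coincides with the original one, which proves the first claim.

For the second claim, take two adjacent nodes with scalar embeddings and

$$e^1=\tfrac12h_1^2+\tfrac14(h_1^4-h_2^4),\qquad e^2=\tfrac12h_2^2+\tfrac14(h_2^4-h_1^4),$$

so that $E=\frac12\|h\|^2$. Let both nodes be active at all times. Node 2 sees node 1 with a delay of one step, and there are no other delays. Then $x_t=h_1(t)$ obeys

$$x_{t+1}=(1-\alpha)x_t-\alpha(x_t^3-x_{t-1}^3),\qquad x_{-1}=x_0.$$

Fix any $\alpha\in(0,1)$. We have $x_1=(1-\alpha)x_0$ and $x_2=(1-\alpha)^2x_0+\alpha\big(1-(1-\alpha)^3\big)x_0^3$. For large $x_0$, the conditions $|x_t|\ge2|x_{t-1}|$ and $\alpha x_t^2\ge4$ therefore hold at $t=2$. Whenever they hold,

$$|x_{t+1}|\ge\tfrac78\alpha|x_t|^3-|x_t|\ge2|x_t|.$$

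They thus persist, and the iteration diverges. ∎

### B.2 Large graphs

Suppose $\alpha\le1/(3\Delta^{3/2}LW)$. In the notation of Appendix A, let $q_l=\sum_{s\in I_{m-1}\cup I_m}\|d_l(s)\|^2$, so that $\|z_l-y_l\|^2\le2Wq_l$ for every view $y$ used in epoch $m$. Since $e^j$ depends only on the blocks in $N[j]$, each term of $S$ satisfies

$$\|d_i(t)+\alpha g_i\|^2\le\alpha^2\Delta L^2\sum_{j\in N[i]}\sum_{l\in N[j]}2Wq_l.$$

Each node is active at most $W$ times in the epoch, and each $l$ occurs for at most $\Delta^2$ pairs $(i,j)$. Hence

$$S\le2\alpha^2\Delta^3L^2W^2(Q_{m-1}+Q_m)\le\tfrac13(Q_{m-1}+Q_m).$$

This is the conclusion of (6). The bound $\alpha\mu W\le\frac13$ still holds, so the rest of Appendix A applies unchanged. ∎
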